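# Causal Identification under ∗-Separation: A Factorization Theorem and a Complete Criterion for Single-Treatment and Closed Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-linear Bayesian networks (MLBNs) are Markov to ∗-separation, under which only paths with at most one collider can connect. Sierau, Nowell and Ay built the σ\*-calculus on this property and asked for analogues of C-components and of the ID algorithm. We study models that have densities and parentless hidden variables, and that are Markov to ∗-separation under all atomic interventions. We prove that, on the support of the observational law, their interventional densities factorize over *∗-components*. When confounders act on pairs of variables, these are the stars of the bidirected graph.

The factorization yields a necessary and sufficient criterion for identifying the effect of a policy whose law is dominated by the observational law. The criterion is decidable in polynomial time and needs no strict positivity. It covers every unconditional query with one treatment. For pairwise confounders it also covers several treatments whenever the query is *closed*, as it is for all joint effects and all policies that keep the observed parents as inputs. We further show that σ\*-calculus is incomplete, and that our identifying formula extends to MLBNs with pairwise confounders for a natural class of policies.

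## 1 INTRODUCTION

Identification in general structural causal models rests on the factorization of interventional distributions over *C-components*, the connected pieces of the bidirected graph [Tian and Pearl, 2002]. It leads to the ID algorithm, to the *hedges* that certify non-identifiability, and to the completeness of do-calculus [Shpitser and Pearl, 2006, Huang and Valtorta, 2006].

*Max-linear Bayesian networks* [Gissibl and Klüppelberg, 2018] satisfy a Markov property stronger than d-separation, called ∗-separation [Améndola et al., 2022]. Sierau et al. [2026] showed that this property alone identifies additional effects, and gave three rules, the σ\*-calculus, for deriving them. Their Section 6.2 asks for a sound and complete identification procedure, and names the lack of a counterpart of C-components as the obstacle. Such a procedure must also do without strict positivity, which MLBNs violate.

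We supply the counterpart. Call a model with densities a *∗-model* if it is Markov to ∗-separation, hidden variables included, both without intervention and under every atomic intervention. Hidden variables have no parents throughout.

**Theorem 3.2.** *In a ∗-model, the densities under atomic interventions factorize over ∗-components, almost everywhere with respect to the observational law. If every hidden variable has two children, the ∗-components are the stars of the bidirected graph.*

**Example 1.1.** Take observed nodes $1,\dots,n$, a hidden common parent for each pair $\{i,i+1\}$, and edges $i\to j$ for $j\ge i+3$. There is a single C-component, so in general models no node with a child has an identifiable effect on the remaining nodes. The ∗-components are the intervals of at most three nodes. We will see that in ∗-models every joint effect on this graph is identifiable, provided that the interventional law is dominated by the observational law.

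We call this domination *overlap*. A *∗-hedge* is a treatment joined to an untreated descendant by one bidirected edge, or by two through an untreated node, within the part of the graph relevant to the query. A query is *closed* if the intervention disconnects no relevant untreated node from the outcome. Sections 2.2 and 4 make these terms precise.

**Theorem 4.2.** *Suppose that there is one treatment, or that the query is closed and every hidden variable has two children. Then the effect is identifiable in ∗-models under overlap if and only if there is no ∗-hedge.*

The identifying formula is explicit. In contrast to the classical theory, the calculus cannot always reach it.

**Theorem 5.1.** *On a graph with five observed nodes, there is an atomic effect that is identifiable in ∗-models under overlap but has no σ\*-calculus derivation through atomic regimes, nor through valid steps with policies that have observed inputs.*

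We also characterize the graphs on which strict positivity makes all effects identifiable (Theorem 4.5).

Earlier work on identification under additional constraints includes Tikka et al. [2019], who show that the problem is NP-hard for context-specific independence, and the general framework of Chen and Darwiche [2024]. Kivva et al. [2022] and Hwang et al. [2024] study positivity, and Kivva et al. [2026] study incompleteness of do-calculus in a different setting. To our knowledge, no complete criterion was known under ∗-separation.

Several of our tools are borrowed. Möbius inversion around a reference configuration is the classical route to the Hammersley–Clifford theorem [Grimmett, 1973]. We apply it to the sets of unintervened and of integrated variables. Our formula resembles the odds ratio factorization of Chen [2007], which Nabi et al. [2020] used to prove completeness results for missing data. The parity counterexamples follow Shpitser and Pearl [2006].

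Section 2 fixes notation, Section 3 proves the factorization, and Section 4 derives the criterion. Section 5 treats incompleteness and Section 6 returns to MLBNs. Section 7 lists what remains open.

## 2 PRELIMINARIES

Let $\mathcal G=(O\,\dot\cup\,U,E)$ be a DAG whose hidden nodes $U$ have no parents. We write $\mathrm{pa}(v)$ for the *observed* parents of $v$. For $S\subseteq O$, $\mathrm{An}(S)$ and $\mathrm{De}(S)$ denote the observed ancestors and descendants of $S$, including $S$ itself. The set $S$ is *ancestral* if $\mathrm{An}(S)=S$. Let $\mathrm{bar}(S)$ be the set of nodes of $S$ with no proper descendant in $S$, and call $S$ an *antichain* if $\mathrm{bar}(S)=S$.

For distinct $a,b\in O$ we write $a\leftrightarrow b$ if they have a common hidden parent. The graph is *pairwise* if every hidden node has exactly two children and no two hidden nodes have the same children. This is the usual setting of causal diagrams.

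### 2.1 SEPARATION AND ∗-MODELS

A path is *∗-connecting* given $Z$ if it is d-connecting given $Z$ and has at most one collider. We write $A\perp_*B\mid Z$ if no such path joins $A$ to $B$. A law is *∗-Markov* if $A\perp_*B\mid Z$ implies $X_A\perp\!\!\!\perp X_B\mid X_Z$ for all disjoint $A,B,Z\subseteq O\cup U$.

A *model* consists of independent hidden variables $X_l\sim P_l$ and, for each $v\in O$, a conditional density $f_v(x_v\mid x_{\mathrm{pa}(v)},u)$ with respect to a σ-finite measure $\mu_v$. This density depends on $u$ only through the hidden parents of $v$. All state spaces are standard Borel. For $S\subseteq O$ put

$$Q[S](x)=\int\prod_{v\in S}f_v(x_v\mid x_{\mathrm{pa}(v)},u)\,P_U(\mathrm du).$$

This is the density of $X_S$ under $do(x_{O\setminus S})$. For ancestral $S$ it equals the observational density $p(x_S)$.

**Definition 2.1 (∗-Model).** A model is a *∗-model* if, for every $S\subseteq O$ and every $x_{O\setminus S}$, the law under $do(x_{O\setminus S})$ is ∗-Markov for the graph with the edges into $O\setminus S$ deleted.

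This is the hypothesis of σ\*-calculus [Sierau et al., 2026, Theorem 4.1], imposed for atomic regimes. Our counterexamples lie in a much smaller class.

**Definition 2.2 (One-junction model).** Consider a model with finite state spaces in which each observed variable is a tuple of *coordinates* and each hidden variable is one coordinate. Suppose that each coordinate is a function of its own independent noise and of some coordinates of parent nodes, called its *inputs*. The model is *one-junction* if at most one coordinate has more than one input.

**Lemma 2.3.** *A one-junction model is a ∗-model. It also stays ∗-Markov when observed variables are replaced by independent random variables with arbitrary laws.*

The proof is in Appendix A.1. Independent products of ∗-models are again ∗-models, so all edges of $\mathcal G$ can be active at once.

### 2.2 POLICIES AND IDENTIFIABILITY

A *query* consists of treatments $T\subseteq O$, input sets $W_t\subseteq O$ for $t\in T$, and outcomes $Y\subseteq O\setminus T$. The graph $\mathcal G_\sigma$, in which the parents of each $t$ are replaced by $W_t$, must be acyclic. A *policy* $\sigma$ replaces each $f_t$ by a known density $\pi_t(x_t\mid x_{W_t})$, and we write $P^\sigma$ for the resulting law. If $R\subseteq O$ is ancestral in $\mathcal G_\sigma$, then $P^\sigma(X_R)$ has density

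$$Q[R\setminus T]\prod_{t\in R\cap T}\pi_t. \tag{2.1}$$

The policy satisfies *overlap* if $P^\sigma(X_O)\ll P(X_O)$.

**Definition 2.4 (Identifiability).** A query is *identifiable* if any two ∗-models with the same measures $\mu_v$ and the same $P(X_O)$ agree on $P^\sigma(X_Y)$, for every policy with the given inputs that satisfies overlap in both.

Quantifying over all policies with given inputs is standard [Shpitser and Sherman, 2018, Correa and Bareinboim, 2020]. Let $\bar Y$ consist of $Y$ and its observed ancestors in $\mathcal G_\sigma$. With ancestors now taken in $\mathcal G$, put

$$D=\bar Y\setminus T,\qquad V=\mathrm{An}(D),\qquad C=V\setminus T.$$

**Definition 2.5 (Closed query).** The query is *closed* if $C=D$.

A query is closed if $Y=O\setminus T$, whatever the inputs. It is also closed if $W_t\supseteq\mathrm{pa}(t)$ for all $t$, whatever the outcome. In MLBNs with unbounded innovations, overlap forces closedness (Proposition 6.1).

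### 2.3 RULES OF σ\*-CALCULUS

Let $A,B,Z\subseteq O$ be disjoint, and let $\rho,\rho'$ be intervention regimes that differ only on $Z$. The regime with no intervention is called *idle*. For ∗-Markov regimes, Sierau et al. [2026] give the following rules.

1. $P^\rho(X_A\mid X_Z,X_B)=P^\rho(X_A\mid X_B)$ if $A\perp_*Z\mid B$ in $\mathcal G_\rho$.
2. $P^\rho(X_A\mid X_Z,X_B)=P^{\rho'}(X_A\mid X_Z,X_B)$ if $A\perp_*Z\mid B$ in both $\mathcal G_\rho$ and $\mathcal G_{\rho'}$ after deleting the edges out of $Z$.
3. $P^\rho(X_A\mid X_B)=P^{\rho'}(X_A\mid X_B)$ if $A\perp_*Z\mid B$ in both graphs after deleting the edges into $Z\setminus\mathrm{An}(B)$. Here ancestors are taken with only the interventions outside $Z$ applied.

## 3 A FACTORIZATION FOR ∗-MODELS

**Definition 3.1 (∗-Component).** A nonempty set $K\subseteq O$ is a *∗-component* if $|K|=1$, or if there is a set $\Lambda\subseteq U$ such that every node of $K$ has a parent in $\Lambda$ and any two members of $\Lambda$ have a common child in $K$.

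Pairwise intersecting sets of size at most two either share an element or form a triangle. Hence, if every hidden node has two children, the ∗-components are exactly the *stars*: the sets $K$ containing a node $c$ with $c\leftrightarrow v$ for every other $v\in K$. Unlike C-components, maximal ∗-components may overlap.

We say that positive numbers $(q_S)$, indexed by the subsets of a set of observed nodes, are *∗-factorized* if

$$\varphi_K:=\sum_{S\subseteq K}(-1)^{|K\setminus S|}\log q_S=0\quad\text{whenever $K$ is not a $*$-component.} \tag{3.1}$$

By Möbius inversion, $\log q_S$ is then the sum of $\varphi_K$ over the ∗-components $K\subseteq S$.

**Theorem 3.2 (∗-Factorization).** *In a ∗-model, for $P$-almost every $x$, the numbers $Q[S](x)$, $S\subseteq O$, are positive, finite and ∗-factorized.*

*Proof.* For $S\subseteq O$ and $L\subseteq U$, integrate out only the hidden variables in $L$:

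$$R(S,L)(x,u)=\int\prod_{v\in S}f_v(x_v\mid x_{\mathrm{pa}(v)},u)\prod_{k\in L}P_k(\mathrm du_k).$$

This function does not depend on $u_L$. It is the density of $(X_S,X_{U\setminus L})$ under $do(x_{O\setminus S})$, with respect to $\mu_S\otimes P_{U\setminus L}$. In particular it is finite almost everywhere, and $R(S,U)=Q[S]$.

*Step 1.* Let $l,l'\notin L$ be distinct hidden nodes with no common child in $S$, and put $Z=U\setminus(L\cup\{l,l'\})$. Delete the edges into $O\setminus S$. On any path from $l$ to $l'$, the first and last interior nodes are distinct members of $S$. Both must be colliders for the path to connect given $S\cup Z$. Hence $l\perp_*l'\mid S\cup Z$. Written in densities, the resulting conditional independence is

$$R(S,L)\,R(S,L\cup\{l,l'\})=R(S,L\cup\{l\})\,R(S,L\cup\{l'\}). \tag{3.2}$$

For every $x_{O\setminus S}$ this holds for almost all $(x_S,u)$. By Fubini's theorem it holds $\mu_O\otimes P_U$-almost everywhere. It therefore holds almost surely under the unintervened law of $(X_O,X_U)$.

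*Step 2.* That law has density $\prod_{v\in O}f_v$. On the set $\{R(S,L)=0\}$, the product $\prod_{v\in S}f_v$ vanishes for almost every $u_L$, so this set has probability zero. Thus for $P$-almost every $x$ there is a $u$ at which all $R(S,L)$ are positive and finite and all the identities (3.2) hold. Fix such a pair $(x,u)$ and define

$$\psi(K,\Lambda)=\sum_{S\subseteq K}\sum_{L\subseteq\Lambda}(-1)^{|K\setminus S|+|\Lambda\setminus L|}\log R(S,L).$$

Möbius inversion in the second argument gives $\varphi_K=\sum_{\Lambda\subseteq U}\psi(K,\Lambda)$.

*Step 3.* We have $\varphi_\emptyset=0$. Suppose that $|K|\ge2$ and that $K$ is not a ∗-component. Every $\Lambda$ then falls into one of two cases.

- Two members $l,l'$ of $\Lambda$ have no common child in $K$. They have none in any $S\subseteq K$, so by (3.2) the terms of $\psi(K,\Lambda)$ cancel in groups of four.
- Some $v\in K$ has no parent in $\Lambda$. Then $R(S\cup\{v\},L)/R(S,L)=f_v(x_v\mid x_{\mathrm{pa}(v)},u)$ for all $S\subseteq K\setminus\{v\}$ and $L\subseteq\Lambda$. So $\psi(K,\Lambda)$ is a multiple of $\sum_{S\subseteq K\setminus\{v\}}(-1)^{|S|}=0$.

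Hence $\varphi_K=0$. $\square$

## 4 A COMPLETE CRITERION

**Definition 4.1 (∗-Hedge).** A *∗-hedge* in a set $C\subseteq O\setminus T$ consists of a treatment $t\in T$ and a descendant $d\in C$ of $t$ in $\mathcal G$ such that

$$t\leftrightarrow d\qquad\text{or}\qquad t\leftrightarrow c\leftrightarrow d\ \text{ for some }c\in C.$$

We use the following condition. It holds automatically if $|T|=1$ or if every hidden node has two children.

**(H)** A hidden node with at least two children in $T$ has exactly two children.

**Theorem 4.2.** *Assume (H), and suppose that $|T|=1$ or that the query is closed. Then the query is identifiable if and only if there is no ∗-hedge in $C$. In that case, $P$-almost everywhere,*

$$Q[C](x)=\prod_{S}\ \prod_{B\subseteq S}p\big(x_{(V\setminus \mathrm{De}(S))\cup B}\big)^{(-1)^{|B|}}, \tag{4.1}$$

*where $S$ runs over all antichains in $T\cap V$, including $\emptyset$. If there is a ∗-hedge, identifiability already fails among one-junction models that remain one-junction under the policy.*

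The resulting algorithm computes $C$ and then compares, for each treatment, its descendants with the nodes reached in at most two bidirected steps through $C$. This takes linear time per treatment.

### 4.1 THE IDENTIFYING FORMULA

The observational law gives $Q[S]$ for ancestral $S$. We show that, when there is no ∗-hedge, these values determine the total contribution of the ∗-components that avoid $T$.

**Lemma 4.3.** *Assume (H). Let $V$ be any ancestral set with no ∗-hedge in $V\setminus T$, and let $(q_S)_{S\subseteq V}$ be ∗-factorized. Then, with $S$ running over the antichains in $T\cap V$,*

$$q_{V\setminus T}=\prod_S\prod_{B\subseteq S}\big(q_{(V\setminus \mathrm{De}(S))\cup B}\big)^{(-1)^{|B|}}.$$

*Proof.* Take logarithms and collect the coefficient of $\varphi_K$ on the right, for $K\subseteq V$. For fixed $S$, the set $(V\setminus\mathrm{De}(S))\cup B$ contains $K$ exactly when $K\cap\mathrm{De}(S)\subseteq B$. The sum of $(-1)^{|B|}$ over these $B\subseteq S$ is $(-1)^{|S|}$ if $K\cap\mathrm{De}(S)=S$, and zero otherwise. For an antichain $S$, this condition says that $S\subseteq\mathrm{bar}(K)$. The coefficient of $\varphi_K$ is therefore

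$$\sum_{S\subseteq T\cap\,\mathrm{bar}(K)}(-1)^{|S|}=\mathbb 1\{T\cap\mathrm{bar}(K)=\emptyset\}.$$

It remains to show that a ∗-component $K\subseteq V$ with $T\cap\mathrm{bar}(K)=\emptyset$ contains no treatment.

Suppose that $t\in K\cap T$. Every treatment in $K$ has a descendant in $\mathrm{bar}(K)\subseteq V\setminus T$. Let $d$ be one for $t$, and let $\Lambda$ be as in Definition 3.1. Choose parents $l,k\in\Lambda$ of $t$ and $d$ respectively. They are distinct, since $t\leftrightarrow d$ would be a ∗-hedge. They have a common child $c\in K$, and the absence of ∗-hedges forces $c\in T\setminus\{t\}$. By (H), the children of $l$ are exactly $t$ and $c$.

Let $d'\in\mathrm{bar}(K)$ be a descendant of $c$, and let $k'\in\Lambda$ be a parent of $d'$. The node $k'$ shares a child with $l$. This child is not $c$, since $c\leftrightarrow d'$ would be a ∗-hedge, so it is $t$.

Both $k$ and $k'$ have an untreated child. By (H), the only treated child of $k$ is $c$, and the only treated child of $k'$ is $t$. So $k\ne k'$, and their common child $e\in K$ is untreated. Then $t\leftrightarrow e$, and either $e=d$ or $e\leftrightarrow d$. This is a ∗-hedge, a contradiction. $\square$

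*Proof of Theorem 4.2.* Suppose that there is no ∗-hedge in $C$. Each set $(V\setminus\mathrm{De}(S))\cup B$ is ancestral because $S$ is an antichain. Theorem 3.2 and Lemma 4.3 therefore give (4.1).

We next find a set $R\supseteq Y$ that is ancestral in $\mathcal G_\sigma$ and satisfies $R\setminus T=C$. If the query is closed, take $R=\bar Y$. Otherwise $T=\{t\}$ and $C\neq D$. A directed path of $\mathcal G$ from $C\setminus D$ to $D$ cannot survive in $\mathcal G_\sigma$, so it passes through $t$. Hence

$$C\setminus D\subseteq\mathrm{An}(t),\qquad t\in\bar Y,\qquad W_t\subseteq D, \tag{4.2}$$

and we can take $R=V$.

Now consider two ∗-models with the same $P(X_O)$. By (4.1), their densities (2.1) on $R$ agree outside a $P$-null set. By overlap, this set is null under both interventional laws. The two laws of $X_R$ coincide, which proves identifiability.

The converse is proved in Appendix A.2. $\square$

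**Remark 4.4.** For $T=\{t\}$ with $t\in V$, formula (4.1) reads $Q[C]=p(x_V)/p(x_t\mid x_{V\setminus\mathrm{De}(t)})$. This is adjustment for the non-descendants of $t$, as in Example 5.1 of Sierau et al. [2026]. In general the factors belonging to a nonempty $S$ cancel unless $S$ lies in a ∗-component.

### 4.2 STRICTLY POSITIVE MODELS

In general positive models, the effect of a node on all other nodes is identifiable exactly when no bidirected path joins it to one of its children [Tian and Pearl, 2002]. If we ask for all effects at once in ∗-models, only paths of length one or two matter.

**Theorem 4.5.** *Among ∗-models with $p(x_O)>0$ everywhere, the observational law determines all $Q[S]$, $S\subseteq O$, almost everywhere if and only if $\mathcal G$ has no observed edge $v\to w$ with $v\leftrightarrow w$ or $v\leftrightarrow c\leftrightarrow w$ for some $c\in O$.*

*Proof.* Suppose that there is no such edge. Then no ∗-component contains both a node and one of its children. We show, for $v$ in reverse topological order, that $Q[S\setminus\{v\}]$ is determined whenever $v\in S$ and $Q[S]$ is determined. Starting from $Q[O]=p$, this reaches every set.

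Let $S'$ be $S$ without the children of $v$. By induction, $Q[S']$ is determined. Since $v$ has no child in $S'$, so is $Q[S'\setminus\{v\}]=\int Q[S']\,\mathrm d\mu_v$. The sets $S$ and $S'$ contain the same ∗-components through $v$, so Theorem 3.2 gives

$$Q[S\setminus\{v\}]=Q[S]\,\frac{Q[S'\setminus\{v\}]}{Q[S']}.$$

Conversely, given such an edge, use Case 1 of Appendix A.2 with $T=\{v\}$, $Y=O\setminus\{v\}$, $d=w$, and the edge itself as the path $\gamma$. No copying coordinates arise, so the common observational law is strictly positive. The two models differ on $Q[O\setminus\{v\}]$. $\square$

## 5 σ\*-CALCULUS IS INCOMPLETE

Let $\mathcal G_5$ be the pairwise graph with directed edges $t_1\to d_1$ and $t_2\to d_2$ and with the bidirected cycle

$$t_1\leftrightarrow t_2\leftrightarrow d_1\leftrightarrow a\leftrightarrow d_2\leftrightarrow t_1.$$

Take $T=\{t_1,t_2\}$ and $Y=\{d_1,a,d_2\}$. The query is closed. The only bidirected path of length at most two from $t_i$ to $d_i$ passes through the other treatment, so there is no ∗-hedge. Since $X_a$ is independent of $X_T$, formula (4.1) becomes

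$$p(d_1,a,d_2\mid do(t_1,t_2))=\frac{p(t_1,t_2,d_1,a,d_2)}{p(t_1\mid t_2,a,d_2)\,p(t_2\mid t_1,a,d_1)}\cdot\frac{p(t_1,t_2)}{p(t_1)\,p(t_2)}, \tag{5.1}$$

where node names stand for values.

By a *derivation* we mean a finite sequence of identities valid in all causal models on $\mathcal G_5$ and of instances of the three rules. It may use every instance whose regimes are atomic or idle. It may also use instances with policies that have observed inputs, provided these instances are true in all one-junction models on $\mathcal G_5$. Some proviso is needed here, because a policy can destroy the ∗-Markov property.

**Theorem 5.1.** *The effect (5.1) is identifiable, but no derivation expresses it through $P(X_O)$. This holds even for binary variables with a strictly positive observational law.*

*Proof.* Let $\eta$ be an independent bit with $P(\eta=1)=1/4$, and let all hidden variables be fair bits. We define three binary models.

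- In $\mathcal M_0$, all observed variables are independent fair bits.
- In $\mathcal M_1$, the treatments are independent fair bits. With $\xi_i$ the common hidden parent of $d_i$ and $a$, we set $X_{d_i}=\xi_i$ and $X_a=\xi_1\oplus\xi_2\oplus\eta$.
- In $\mathcal M_2$, let $\zeta_v$ be the sum modulo 2 of the two hidden parents of $v$. We set $X_{t_i}=\zeta_{t_i}$, $X_{d_i}=\zeta_{d_i}\oplus X_{t_i}$ and $X_a=\zeta_a\oplus\eta$.

The five bits $\zeta_v$ sum to zero, and any four of them are independent and fair. Consequently $\mathcal M_1$ and $\mathcal M_2$ have the same observational law,

$$p(x)=2^{-5}\Big(1+\tfrac12(-1)^{x_{d_1}+x_a+x_{d_2}}\Big). \tag{5.2}$$

Under any regime with observed inputs other than the idle one, $\mathcal M_2$ has the same observed law as $\mathcal M_0$. In particular, under $do(x_T)$ the vector $X_Y$ is uniform in $\mathcal M_2$ and not uniform in $\mathcal M_1$. It therefore suffices to show that every permitted rule instance is true in both $\mathcal M_1$ and $\mathcal M_2$.

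The models $\mathcal M_0$ and $\mathcal M_1$ are one-junction. They are also models on the subgraph that keeps only $d_1\leftrightarrow a\leftrightarrow d_2$. Every path in this subgraph has at most one collider, so the premise of an atomic instance implies the premise of the corresponding do-calculus rule there. All permitted instances are thus true in $\mathcal M_0$ and $\mathcal M_1$.

An instance with only idle regimes transfers from $\mathcal M_1$ to $\mathcal M_2$. An instance with no idle regime transfers from $\mathcal M_0$. There remain Rules 2 and 3 with $Z\ne\emptyset$ and exactly one idle regime. In $\mathcal M_0$ the idle side is uniform, so the other side is uniform, in $\mathcal M_0$ and hence in $\mathcal M_2$. We must show that the idle side is uniform in $\mathcal M_2$.

By (5.2), this can fail only if $A$ meets $Y$ and all of $Y$ occurs in the conditional distribution. Assume so. We exhibit a ∗-connecting path from $Z$ to $A$ given $B$ in the modified idle graph, contradicting the premise.

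*Rule 2.* All bidirected edges remain, and $Y\subseteq A\cup B\cup Z$. If $Z$ meets $Y$, then either $d_1\leftrightarrow a\leftrightarrow d_2$ with $a\in B$, or one of its two edges, connects $Z$ to $A$. Otherwise $Z\subseteq T$, and by symmetry we may assume $t_1\in Z$.

- If $d_2\in A$, use $t_1\leftrightarrow d_2$.
- If $d_2\in B$ and $a\in A$, use $t_1\leftrightarrow d_2\leftrightarrow a$.
- Otherwise $d_2,a\in B$ and $d_1\in A$. If $t_2\in Z$, use $t_2\leftrightarrow d_1$. If not, the edge $t_2\to d_2$ remains, and $t_1\leftrightarrow t_2\leftrightarrow d_1$ connects.

*Rule 3.* Here $Y\subseteq A\cup B$, so $Z\subseteq T$, and we may assume $t_1\in Z$. If $d_1\in A$, use $t_1\to d_1$. Otherwise $d_1\in B$, so $t_1$ keeps its parents. Then one of the first two paths listed above connects. $\square$

The rules mention only observed variables, whereas Theorem 3.2 uses independences between hidden ones. The proof of (4.1) uses the ∗-Markov property only through (3.1). Adding (3.1) for the kernels $Q[S]$ as a fourth rule therefore makes the calculus complete for the queries of Theorem 4.2.

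## 6 IDENTIFICATION IN MLBNS

MLBNs do not have densities in the sense of Section 2.1, so they need a separate argument. Let $\mathcal G$ be pairwise and consider

$$X_v=m_v(X)\vee\epsilon_v\vee\bigvee_{l\in U:\ l\to v}c_{lv}\epsilon_l,\qquad m_v(x)=\bigvee_{w\in\mathrm{pa}(v)}c_{wv}x_w,$$

where an empty maximum is $0$. The weights are positive, and the innovations are independent with positive continuous densities on $(0,\infty)$.

**Proposition 6.1.** *If some policy with inputs $W_t$ satisfies overlap in such an MLBN, then the query is closed, whatever the outcome $Y$.*

*Proof.* Let $c\in C$. Some $d\in D$ and $w>0$ satisfy $X_d\ge wX_c$ almost surely under $P$, and hence under $P^\sigma$. As $c$ is untreated, $X_d\ge w\epsilon_c$ under $P^\sigma$. Since $\epsilon_c$ is unbounded, $X_d$ cannot be independent of it. So $c$ equals $d$ or is an ancestor of $d$ in $\mathcal G_\sigma$, and $c\in D$. $\square$

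Let $\lambda_v$ be Lebesgue measure on $(m_v(x),\infty)$, plus a unit mass at $m_v(x)$ if $\mathrm{pa}(v)\ne\emptyset$. We consider policies with $W_t\supseteq\mathrm{pa}(t)$ that have a density $\pi_t$ with respect to $\lambda_t$. An example is $X_t=m_t(X)\vee\epsilon_t^*$, where $\epsilon_t^*$ is a new positive shock with a density. The intervened model need not be max-linear or ∗-Markov.

Call $v$ *free* at $x$ if $x_v>m_v(x)$. Call a hidden node $l$ with children $a,b$ *tight* if both children are free and $x_a/c_{la}=x_b/c_{lb}$. For ancestral $W$, let $\Omega_W$ be the event that no hidden node with both children in $W$ and a child in $T$ is tight.

**Theorem 6.2.** *In the setting of this section, every such policy satisfies overlap. If there is no ∗-hedge in $D$, then*

$$\frac{\mathrm dP^\sigma(X_{\bar Y})}{\mathrm dP(X_{\bar Y})}=\mathbb 1_{\Omega_{\bar Y}}\prod_{t\in T\cap\bar Y}\pi_t\ \prod_{S}\prod_{\emptyset\ne B\subseteq S}g_{S,B}^{\,(-1)^{|B|}}.$$

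*Here $S$ runs over the nonempty antichains in $T\cap\bar Y$, and $g_{S,B}$ is the density of the absolutely continuous part of $P(X_B\mid X_{\bar Y\setminus\mathrm{De}(S)})$ with respect to $\bigotimes_{t\in B}\lambda_t$. The right side is determined by $P(X_O)$ and the policy.*

The proof, in Appendix B, shows that the max-linear likelihood is itself ∗-factorized.

## 7 CONCLUDING REMARKS

### 7.1 LIMITATIONS

Necessity in Theorem 4.2 refers to ∗-models. It describes what the ∗-Markov property and overlap can deliver, and the parametric form of an MLBN may identify more. Strict positivity may also identify more: the front-door graph contains a ∗-hedge. We have not treated conditional effects or hidden variables with parents.

### 7.2 OUTLOOK

A query with several treatments can always be made closed by enlarging $Y$. Under (H), Theorem 4.2 then gives a sufficient condition, but we do not have a necessary and sufficient one for the original query. A complete criterion without (H) is also open, as is one for individual queries in strictly positive ∗-models.

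## A PROOF OF NECESSITY IN THEOREM 4.2

### A.1 PROOF OF LEMMA 2.3

Replace some observed variables by independent ones, possibly constants. Form a DAG on the coordinates, with an edge into each coordinate from each of its inputs. Treat each replaced variable as a single parentless vertex. The law is Markov to d-separation in this DAG, and at most one vertex has two or more parents.

Suppose that $X_A$ and $X_B$ are dependent given $X_Z$. Then some path d-connects a coordinate of $A$ to a coordinate of $B$, given all coordinates of $Z$. This path has at most one collider. Mapping coordinates to their nodes gives a walk from $A$ to $B$ in the intervened graph. At most one position of the walk is a collider, the node at that position lies in $Z$ or is an ancestor of $Z$, and the nodes at all other positions lie outside $Z$.

Take a shortest walk with these properties. Suppose that a node $v$ occurs twice, and cut out the segment between the two occurrences. If one occurrence is an endpoint, the properties persist. Otherwise $v\notin Z$, because one occurrence is not a collider, so the properties persist if $v$ becomes a non-collider.

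If $v$ becomes a collider, both edges adjacent to the removed segment point into it. The segment then contains the original collider, reached from $v$ by a directed path of length zero or more. So $v$ is an ancestor of $Z$ and is the only collider of the new walk.

Each case contradicts minimality. The walk is therefore a ∗-connecting path. $\square$

### A.2 THE COUNTEREXAMPLES

Fix a ∗-hedge in $C$, using the form $t\leftrightarrow d$ if it applies. In the other form, the hidden parents witnessing $t\leftrightarrow c$ and $c\leftrightarrow d$ are then distinct. If the query is closed, then $d\in D$, and $c\in D$ when $c$ is present. If it is not closed, (4.2) shows that $d\in D$, and that $c$ lies in $D$ or is an ancestor of $t$.

The nodes $t,c,d$ carry bits $\beta_t,\beta_c,\beta_d$. To *send* a bit along a directed path means to give the later nodes of the path a new coordinate each, which copies that of the preceding node. Choose a directed path $\gamma$ from $t$ to $d$ in $\mathcal G$, and send $\beta_t$ along it as far as the parent of $d$. Write $\tilde\beta_t$ for the value that arrives there.

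Variables not mentioned are constant. Below, $\xi$ and $\xi'$ are hidden fair bits, and $\eta$ is private noise with $P(\eta=1)=1/4$.

**Case 1: $t\leftrightarrow d$, or $c\in D$.** For a ∗-hedge $t\leftrightarrow c\leftrightarrow d$, define two models by

$$\begin{aligned}
\mathcal M&:\quad\beta_t=\xi,&&\beta_c=\xi\oplus\xi',&&\beta_d=\xi'\oplus\eta,\\
\mathcal M'&:\quad\beta_t\text{ a fair coin},&&\beta_c=\xi',&&\beta_d=\xi'\oplus\tilde\beta_t\oplus\eta.
\end{aligned}$$

For $t\leftrightarrow d$, omit $\beta_c$ and read it as $0$ below. Keep the two definitions of $\beta_t$, and set $\beta_d=\xi\oplus\eta$ in $\mathcal M$ and $\beta_d=\tilde\beta_t\oplus\eta$ in $\mathcal M'$.

In both models, also send $\beta_c$ and $\beta_d$ to $Y$ along directed paths of $\mathcal G_\sigma$, with one modification. At a treatment on these paths, the new coordinate is a fair coin under the natural mechanism and a copy under the policy. The policy sets $\beta_t=0$, and it sets to $0$ the $\gamma$-coordinate of every other treatment on $\gamma$.

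Both models are one-junction, before and after the intervention. Without intervention, both make $\beta_t$ and (if present) $\beta_c$ independent fair bits, independent of $\eta$, with $\beta_d=\beta_t\oplus\beta_c\oplus\eta$. All other coordinates are generated by identical rules. The observational laws therefore agree.

This common law is positive on every configuration that respects the natural copying relations. The policy produces only such configurations, so overlap holds in both models.

Under the policy, $\beta_c\oplus\beta_d$ is a function of $X_Y$. It equals the fair bit $\xi\oplus\eta$ in $\mathcal M$ and the biased bit $\eta$ in $\mathcal M'$. The effects differ.

**Case 2: $T=\{t\}$ and $c$ is an ancestor of $t$.** Send $\beta_c$ along a directed path of $\mathcal G$ to a parent of $t$, where it arrives as $\tilde\beta_c$. Send $\beta_d$ to $Y$ along a directed path of $\mathcal G_\sigma$. This path avoids $t$ by acyclicity. In $\mathcal M$ put

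$$\beta_t=\xi,\qquad\beta_d=\xi',\qquad\beta_c=(\xi\wedge\xi')\oplus\eta,$$

and let $r$ be the strictly positive law of these three bits.

In $\mathcal M'$, let the hidden parent $\omega$ of $c$ and $d$ have law $r(\beta_c)$, and put $\beta_c=\omega$. Draw $\beta_t$ from $r(\,\cdot\mid\beta_c=\tilde\beta_c)$, and draw $\beta_d$ from $r(\,\cdot\mid\beta_c=\omega,\beta_t=\tilde\beta_t)$.

The two models have the same observational law. Let the policy set $\beta_t=1$. It satisfies overlap because $r$ is positive and all copying relations are preserved. Both models are one-junction before and after the intervention.

In $\mathcal M$ we have $P^\sigma(\beta_d=1)=1/2$. Since $r(\beta_c=1)=3/8$, in $\mathcal M'$ we have

$$P^\sigma(\beta_d=1)=\tfrac38\cdot\tfrac34+\tfrac58\cdot\tfrac14=\tfrac7{16}.$$

This completes the proof of Theorem 4.2. $\square$

## B PROOF OF THEOREM 6.2

We split the law according to which innovation attains each maximum, as in the hitting scenarios of Wang and Stoev [2011].

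*Step 1: a reference measure.* Let $W$ be ancestral, and consider tightness only for hidden nodes with both children in $W$. Call $x_W\in(0,\infty)^W$ *regular* if $x_v\ge m_v(x)$ for all $v\in W$ and no two tight nodes share a child.

The regular points with given free and tight nodes form a stratum. Its coordinates are the common value $x_a/c_{la}=x_b/c_{lb}$ for each tight $l$, and $x_v$ for each free $v$ without a tight parent. The remaining entries follow recursively from $x_v=m_v(x)$. Let $\lambda^W$ be the sum over all strata of Lebesgue measure in these coordinates.

*Step 2: the likelihood.* For $i\in O$ let $H_i=\{i\}$ and $c_{ii}=1$. For $i\in U$ let $H_i$ be the set of its children. Let $F_i$ be the distribution function of $\epsilon_i$, and put $h_i=F_i'/F_i>0$. For $S\subseteq W$ define

$$b_i^S=\min_{v\in H_i\cap S}x_v/c_{iv},$$

with $\min\emptyset=\infty$. Call $v\in S$ *single in $S$* if it is free and has no tight parent $l$ with $H_l\subseteq S$. For regular $x_W$ put

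$$q_S=\prod_iF_i(b_i^S)\prod_{\substack{l\text{ tight}\\H_l\subseteq S}}h_l(b_l^S)\prod_{v\text{ single in }S}\ \sum_{\substack{i:\ v\in H_i\\ x_v/c_{iv}=b_i^S}}\frac{h_i(b_i^S)}{c_{iv}}. \tag{B.1}$$

Each sum contains the term $i=v$, so $q_S>0$. We claim that

$$P(X_W)=q_W\,\lambda^W,\qquad P^\sigma(X_W)=\mathbb 1_{\Omega_W}\,q_{W\setminus T}\prod_{t\in T\cap W}\pi_t\ \lambda^W, \tag{B.2}$$

the second identity when $W$ is also ancestral in $\mathcal G_\sigma$.

Take $S=W$ in the first case and $S=W\setminus T$ in the second. The innovations are independent and continuous. Given all innovations and earlier policy draws, the value of a free intervened treatment has a Lebesgue density. So almost surely no two of these quantities stand in any prescribed ratio. Hence each free $v\in S$ satisfies $X_v=c_{iv}\epsilon_i$ for exactly one $i$ with $v\in H_i$. Moreover, $l$ is tight exactly when both its children are free, lie in $S$, and are attained by $\epsilon_l$. In particular $X_W$ is regular, and under the policy it lies in $\Omega_W$.

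Fix a stratum, and assign an attaining innovation to each node that is single in $S$. The structural equations on $S$ hold with this assignment exactly when every $\epsilon_i\le b_i^S$ and the assigned and tight innovations attain their nodes. Thus $i$ can be assigned to $v$ only if $x_v/c_{iv}=b_i^S$.

In the coordinates of the stratum, an innovation assigned to $v$ contributes $F_i'(b_i^S)/c_{iv}$, and a tight one contributes $F_l'(b_l^S)$. Every other innovation contributes $F_i(b_i^S)$, and each intervened treatment contributes $\pi_t$. No hidden node is available to two single nodes, since it would then be tight. The sum over assignments therefore factorizes over the single nodes, which proves (B.2).

Taking $W=O$ in (B.2) and using $q_O>0$ gives overlap.

*Step 3: the factorization.* Fix a regular point and regard each factor of (B.1) as a function of $S$, equal to $1$ where it is absent. A factor from the first two products depends only on $S\cap H_i$ and equals $1$ at $S=\emptyset$. The Möbius coefficients of its logarithm are thus supported on nonempty subsets of $H_i$.

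The factor for $v$ in the third product equals $1$ unless $v\in S$, and it depends only on the intersection of $S$ with $\{v\}\cup\{w:w\leftrightarrow v\}$. Its coefficients are supported on the subsets of this set that contain $v$.

All these sets are stars, so $(q_S)$ is ∗-factorized. The set $\bar Y$ is ancestral in both graphs, and Lemma 4.3 applies to it. Write $N_S=\bar Y\setminus\mathrm{De}(S)$. Since $\sum_{B\subseteq S}(-1)^{|B|}=0$ for $S\ne\emptyset$, we obtain

$$\frac{q_D}{q_{\bar Y}}=\prod_{S\ne\emptyset}\ \prod_{\emptyset\ne B\subseteq S}\Big(\frac{q_{N_S\cup B}}{q_{N_S}}\Big)^{(-1)^{|B|}}. \tag{B.3}$$

*Step 4: identification.* Let $N$ be ancestral, and let $B$ be disjoint from $N$ with all its observed parents in $N$. On the set where no hidden parent of $B$ is tight, $\lambda^{N\cup B}$ equals $\lambda^N\otimes\bigotimes_{v\in B}\lambda_v$. The complement of this set is null for the latter measure. By (B.2), $q_{N\cup B}/q_N$ is therefore the density of the absolutely continuous part of $P(X_B\mid X_N)$.

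It follows that the ratios in (B.3) equal $g_{S,B}$, $P$-almost everywhere on $\Omega_{\bar Y}$. Together with (B.2), this proves the formula.

It remains to see that $P(X_O)$ determines the measures $\lambda_v$ and the event $\Omega_{\bar Y}$. If $\mathrm{pa}(v)\ne\emptyset$, take $B=\{v\}$ and $N=\mathrm{An}(v)\setminus\{v\}$. The conditional law of $X_v$ has an atom at $m_v$ and no mass below it. So $P(X_O)$ determines $m_v$ almost everywhere, and with it $\lambda_v$ and the free nodes.

Finally, let $l$ have children $a$ and $b$. On the event that both are free, the ratio $X_a/X_b$ can have no atom other than $c_{la}/c_{lb}$. Up to a null set, $l$ is tight exactly when both children are free and their ratio lies at such an atom. Hence $P(X_O)$ also determines $\Omega_{\bar Y}$. $\square$
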